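# "Nervous Monkeys": How Misplaced Datasets Amplify Sampling Error in Iterative Extrapolation

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Spiegler's (2017) model, an analyst merges $m$ infinitely large, partially overlapping datasets, one at a time. When their order has the running intersection property, his report factorizes the true distribution according to a perfect directed acyclic graph. I ask how large the datasets must be for the model's predictions to apply. Consider databases that admit such an order, with every observed cell's probability above a small constant and the procedure's weights bounded away from zero and one. If the datasets arrive in such an order, $O(m)$ rows per dataset suffice to reproduce the predicted report to a small fixed accuracy. If the order may violate the property in up to $v$ rounds, $1\le v\le m$, the worst-case requirement is $\exp(\Theta(\sqrt{vm}))$. In particular, swapping two consecutive datasets can raise it to $\exp(\Omega(\sqrt m))$. The lower bound holds for every estimator, even when all datasets but one are known exactly.

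*"For want of a nail, the shoe was lost."* (Proverb)

## 1 Introduction

An organization's statistical picture of its environment is assembled over time. Whenever a dataset arrives, someone appends it to the existing spreadsheet and fills the blank cells. The next person to handle the file cannot tell which cells were observed.

Spiegler (2017) models this "data monkey" by an iterative extrapolation procedure (IEP). His central result concerns orders with the *running intersection property* (RIP): whatever a new dataset shares with its predecessors is contained in one of them. Under RIP, the report agrees with every dataset and is represented by a perfect directed acyclic graph (DAG). He also uses the procedure to predict beliefs when RIP fails, obtaining order effects and a foundation for partial cursedness. Throughout, datasets are infinite, as a stand-in for large finite ones.

This paper determines how far that analysis extends to finite samples. Under RIP it extends well. However, a single departure from RIP can make the predicted report depend on details of the true distribution that no polynomial-size sample reveals. This happens even though the variables are binary, each dataset covers a bounded number of them, and all observed cells have probability bounded away from zero.

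### 1.1 A "Customer Satisfaction" Example

A firm has two equally large customer segments, and half the customers in each are satisfied. Its current spreadsheet contains two errors. First, it assigns 90% of the customers to segment 1. Second, owing to sampling noise, it puts satisfaction at 51% in both segments.

The spreadsheet also records, correctly, who writes reviews: the satisfied in segment 1 and the dissatisfied in segment 2. It therefore implies that 50.8% of customers write reviews. Now a flawless dataset arrives, showing that the figure is 50%. It is as large as the spreadsheet and shares no other column with it. The analyst fills its missing cells by copying from old rows with the same review status. Reported satisfaction becomes about 50.6% in segment 1 and 51.4% in segment 2.

The true dataset has enlarged the error in the segment that the analyst considers small. If later rounds make this segment look large, its error can feed back into the other one, and the process can repeat. Yet true data can move the segment shares only as long as the report is wrong about something. Under RIP there is no such error to exploit, apart from the noise itself. A violation of RIP supplies one, and the question is how many repetitions it can sustain.

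### 1.2 Preview of the Results

Let $v$ be the number of rounds that violate RIP, and let $\tau$ be the sum of the weights that the procedure gives to incoming datasets. Assume that the database can be reordered to satisfy RIP, and that observed cell probabilities are bounded below.

Theorem 1 shows that the procedure magnifies input errors, measured by relative entropy, by at most a constant times $\exp(O(v+\sqrt{v\tau}))$.

Theorem 2 is the main result. It shows that this exponent is attained up to a constant factor, provided that $1\le v\le\tau$, that $\tau$ is large, and that the weight on the existing report is bounded away from zero. I construct two true distributions that agree on all datasets but one, and differ on that one by $\exp(-\Omega(\sqrt{v\tau}))$. In a RIP order, the analyst recovers either distribution exactly. After at most $v$ swaps of consecutive datasets, he reports a certain conditional probability as at least 99% under one distribution and at most 1% under the other. Its true value is 50% under both.

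The square root has a simple source. Rearranging the segment shares gradually, over $T$ rounds, uses up only about $1/T$ of the error that a violation creates. One violation can therefore pay for about $T$ doublings of the noise, which take about $T^2$ rounds.

## 2 Datasets and Sampling Error

There are $n$ variables, each taking finitely many values and at least two. Their true distribution is $p$. An *ordered database* is a sequence $(S_1,\dots,S_m)$ of sets that cover the variables, none containing another. Write $B_k=S_1\cup\dots\cup S_k$, and call $I_k=S_k\cap B_{k-1}$ the *overlap* of round $k$, with $I_1=\varnothing$. The marginal $p^{S_k}$ is the true *table* of dataset $k$.

**Definition 1** *Round $k\ge2$ is a **violation** if $I_k$ is not contained in any $S_j$ with $j<k$. The order satisfies **RIP** if it has no violations. The database satisfies **RIP\*** if some reordering of it satisfies RIP.*

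**Definition 2** *The distribution $p$ is **$\eta$-regular** if every cell of every true table has probability at least $\eta$.*

Regularity excludes two ordinary reasons for needing a large sample, namely large tables and rare cells. Logarithms are natural unless indicated, $H$ is entropy and $D(\cdot\|\cdot)$ is relative entropy.

### 2.1 The Procedure

Fix weights $\alpha_2,\dots,\alpha_m\in(0,1)$, and let
$$s_k=1-\alpha_k,\qquad \tau=\sum_{k=2}^m s_k .$$
The IEP takes full-support tables $p_1,\dots,p_m$ as its input. It sets $q^1=p_1$ and, writing $I=I_k$,
$$q^k(x_{B_k})=\big[\alpha_kq^{k-1}(x_I)+s_kp_k(x_I)\big]\;q^{k-1}(x_{B_{k-1}-I}\mid x_I)\;p_k(x_{S_k-I}\mid x_I).\tag{1}$$
This combines equations (2) and (3) in Spiegler (2017). From now on, $q^k$ denotes the *report* computed from the true tables, and $\hat q^k$ the one computed from other tables $\hat p_1,\dots,\hat p_m$. The latter tables need not be mutually consistent.

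### 2.2 A Product Formula

Define
$$\phi_k(x_{I_k})=\alpha_k+s_k\frac{p(x_{I_k})}{q^{k-1}(x_{I_k})},\qquad \bar p(x)=\prod_{k=1}^m p(x_{S_k-I_k}\mid x_{I_k}).$$
Round $k$ multiplies the report by $\phi_k$ and by the true conditional distribution of the new variables. Hence
$$q^m=\bar p\cdot\prod_{k=2}^m\phi_k,\tag{2}$$
and the same holds for every initial segment of the database.

Suppose $q^{k-1}$ agrees with the first $k-1$ tables and round $k$ is not a violation. Then $\phi_k\equiv1$, and $q^k$ agrees with the first $k$ tables. Thus under RIP, $q^m=\bar p$ and it agrees with every table. This is the perfect-DAG representation in Spiegler's Theorem 1.

## 3 Examples

The following examples are the components of the lower bound. In both, every dataset contains a private fair coin, independent of everything else. The coins ensure that no dataset contains another, and I omit them from the notation.

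*Example 3.1: Activating a signal*

Let $y$ be a vector of variables with true distribution $\pi$. A *signal about $y$* is a variable $x\in\{-1,1\}$, generated from $y$ with independent noise, such that $E[x\mid y]=h(y)$ and $|h|<1$.

Suppose $x$ was introduced in a dataset that contains $y$, and has not belonged to any overlap since. Then it appears in (2) only through its own conditional distribution, so the report has the true conditional of $x$ given $y$. Let $r$ be the report's marginal over $y$, and put $\mu=E_rh$ and $\nu=E_\pi h$.

Now let a run of datasets $\{x\}$ arrive, and let $s$ be one minus the product of their weights $\alpha_k$. The run preserves all conditionals given $x$, and moves the mean of $x$ from $\mu$ to $\mu+s(\nu-\mu)$. It therefore multiplies the report by
$$1+\frac{s(\nu-\mu)x}{1+\mu x}=1+\frac{s(\nu-\mu)(x-\mu)}{1-\mu^2}.$$
Averaging over $x$ gives the new marginal over $y$:
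$$r'(y)=r(y)\left[1+\frac{s(\nu-\mu)(h(y)-\mu)}{1-\mu^2}\right].\tag{3}$$
I call (3) an *update* with function $h$ and weight $s$.

To *activate* a signal is to continue such a run until $s\ge\frac12$ for the first time. None of its rounds is a violation. Since $1-\alpha\le-\log\alpha$, the weights $s_k$ of its rounds sum to less than $\log2+1<2$.

*Example 3.2: A swap*

Let $b$ and $b'$ be fair coins that agree with probability $\frac34$ and are jointly independent of $y$. Denote their joint distribution by $\beta$. Suppose that $\{y,b\}$ arrived earlier, that $b$ has not belonged to an overlap since, and that the report's marginal over $y$ is now $r$.

Two more datasets arrive. One is $\{b'\}$. The other contains $y$, $b$, $b'$ and some new signals about $(y,b,b')$. If the larger dataset comes first, neither round is a violation. If $\{b'\}$ comes first, the analyst initially treats $b$ and $b'$ as independent. The second round is then a violation. If its weight is $\alpha$, it leaves the marginal
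$$\tfrac{\alpha}{4}\,r(y)+(1-\alpha)\,\pi(y)\beta(b,b')\tag{4}$$
over $(y,b,b')$. This is the kind of order effect noted in Spiegler's "education" example.

## 4 General Analysis

I begin with four lemmas. The first two serve the upper bound. The last two serve the lower bound and are proved in the Appendix.

Let $p^*$ maximize entropy among distributions that agree with all the true tables. Define the *entropy gap*
$$G=D(p^*\|\bar p)=\sum_{k=1}^m\big[H(p^{S_k})-H(p^{I_k})\big]-H(p^*).$$

**Lemma 1** *If $p$ is $\eta$-regular, then*
$$\sum_{k=2}^m\log\max\phi_k\le \frac{2G}{\eta}+\sqrt{\frac{2G\tau}{\eta}} .$$

**Proof.** Let $g_k=E_p\log\phi_k$. Because $\phi_k$ depends only on variables in $S_k$, (2) gives
$$0\le D(p^*\|q^m)=G-\sum_k g_k.\tag{5}$$

Fix $k$, and write $s=s_k$ and $f=\phi_k-1>-s$. We have $s/(s+f)=q^{k-1}(x_{I_k})/p(x_{I_k})$, so $E_p[f/(s+f)]=0$. Thus $g_k=E_p\psi(f)$, where
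$$\psi(f)=\log(1+f)-\frac{sf}{s+f}\ \ge\ \frac f{1+f}-\frac{sf}{s+f}=\frac{(1-s)f^2}{(1+f)(s+f)}\ \ge 0 .$$
For $f=e^t-1$ with $t\ge0$, the inequality $s(1+f)\le s+f$ implies
$$\frac{d\psi}{dt}=1-\frac{s^2(1+f)}{(s+f)^2}\ge\frac f{s+f}\ge\frac t{s+t}.$$
Integrating, $\psi\ge t^2/(2(s+t))$.

Let $t_k=\log\max\phi_k$. It is nonnegative because $\phi_k$ has mean one under $q^{k-1}$. The maximizing cell has true probability at least $\eta$, so $t_k^2\le(2g_k/\eta)(s_k+t_k)$. Therefore
$$t_k\le 2g_k/\eta+\sqrt{2g_ks_k/\eta}.$$
Sum over $k$, and apply the Cauchy-Schwarz inequality and (5). ■

**Lemma 2** *If the database satisfies RIP\*, its order has at most $v$ violations and $p$ is $\eta$-regular, then $G\le2v\log^2(1/\eta)$.*

**Proof.** Each dataset has at most $d=\log_2(1/\eta)$ variables, and its table has entropy at most $\log(1/\eta)$.

Consider spanning trees on $\{1,\dots,m\}$, where the edge $jk$ has weight $|S_j\cap S_k|$. A variable that lies in $i$ datasets contributes to at most $i-1$ edges. Every tree therefore has weight at most
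$$W=\sum_k|S_k|-n=\sum_k|I_k|.$$
Equality holds exactly for *junction trees*, in which the datasets containing any given variable form a subtree. By RIP\*, such a tree exists: in a RIP order, join each dataset to a predecessor that contains its overlap.

Now use the actual order to build a tree $\Gamma_0$. Join each $k\ge2$ to a predecessor that contains $I_k$ if there is one, and to an arbitrary predecessor otherwise. The weight of $\Gamma_0$ is at least $W-dv$. A spanning tree of non-maximal weight can be improved by exchanging one edge, and weights are integers. Hence some junction tree $\Gamma$ has at most $dv$ edges outside $\Gamma_0$.

Listing the nodes of $\Gamma$ outward from a root gives a RIP order. By Section 2.2, its output agrees with all the tables and has entropy $\sum_kH(p^{S_k})-\sum_{jk\in\Gamma}H(p^{S_j\cap S_k})$. Consequently,
$$G\le\sum_{jk\in\Gamma}H(p^{S_j\cap S_k})-\sum_kH(p^{I_k}).$$
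The edge of $\Gamma_0$ that joins $k$ to its predecessor contributes at most $H(p^{I_k})$. Each edge outside $\Gamma_0$ contributes at most $\log(1/\eta)$. Thus $G\le dv\log(1/\eta)$. ■

The next lemma says that a gradual rearrangement of the report uses up little of its error.

**Lemma 3** *Let $\pi$ have full support on a finite set with at least three points. Write $L(r)=D(\pi\|r)$, and fix $0<\rho_1<\rho_2$. There is $C>0$ with the following property. Suppose that $L(r),L(r')\in[\rho_1,\rho_2]$ and $L(r)-L(r')\ge C/T$. Then, for any $T$ weights in $[\frac12,1]$, there are $T$ updates with $|h|\le\frac12$ that lead from $r$ exactly to $r'$. In each of them,*
$$\mu=0\quad\text{and}\quad s\nu\ge\sqrt{\frac{L(r)-L(r')}{2T}}.$$

For the last lemma, let $y=(z,\xi)$. Under $\pi$, the "segment" $z\in\{1,2,3,4\}$ has distribution
$$\pi_z=(\gamma,\ \gamma,\ \tfrac12-\gamma,\ \tfrac12-\gamma),\qquad 0<\gamma<\tfrac14,$$
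and $\xi\in\{-1,1\}$ is an independent fair coin. For a reported marginal $r$, define its *level* $\Lambda(r)=D(\pi_z\|r_z)$ and its *biases*
$$\ell_j=\log\frac{r(z=j,\ \xi=1)}{r(z=j,\ \xi=-1)},\qquad j=1,2.$$
Put $K=32e^{20}$.

**Lemma 4** *There is an absolute constant $C_1$ with the following property. Let $\{j,j'\}=\{1,2\}$, and suppose that*
$$r_z(j)=\gamma,\qquad r_z(j')=\gamma/K,\qquad 0\le\ell_{j'}\le\ell_j=\ell,\qquad 0<\ell<5.$$
*Then, for any weights in $[\frac12,1]$, at most $C_1/\gamma$ updates lead to $\ell_{j'}=2\ell$ and $\ell_j\in[0,\ell]$. Their functions $h$ are odd in $\xi$ and satisfy $|h|\le\frac12$. Together they change the level by at most $C_1\gamma\ell$ in absolute value.*

### 4.1 The Main Results

**Theorem 1** *For every ordered database, all weights, every $\eta$-regular $p$ and all full-support tables $\hat p_k$,*
$$D(q^m\|\hat q^m)\le\frac1\eta\exp\!\left(\frac{2G}\eta+\sqrt{\frac{2G\tau}\eta}\right)\sum_{k=1}^mD(p^{S_k}\|\hat p_k).$$
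*If the database satisfies RIP\* and its order has at most $v$ violations, the exponent is at most $C(v+\sqrt{v\tau})$, where $C$ depends only on $\eta$.*

**Proof.** Write $D_k=D(q^k\|\hat q^k)$ and $\varepsilon_k=D(p^{S_k}\|\hat p_k)$. Fix $k\ge2$, and let a subscript $I$ denote the marginal over $I_k$. By (1) and the chain rule,
$$\begin{aligned}D_k={}&D(q^k_I\|\hat q^k_I)+\sum_{x_I}q^k(x_I)\,D\big(q^{k-1}(\cdot\mid x_I)\,\|\,\hat q^{k-1}(\cdot\mid x_I)\big)\\&+\sum_{x_I}q^k(x_I)\,D\big(p^{S_k}(\cdot\mid x_I)\,\|\,\hat p_k(\cdot\mid x_I)\big).\end{aligned}$$
By joint convexity, the first term is at most $\alpha_kD(q^{k-1}_I\|\hat q^{k-1}_I)+s_kD(p_I\|\hat p_{k,I})$. In the second term, $q^k(x_I)\le(\max\phi_k)\,q^{k-1}(x_I)$. In the third, $q^k(x_I)\le p(x_I)/\eta$. Since $\max\phi_k\ge1$, another use of the chain rule gives
$$D_k\le(\max\phi_k)\,D_{k-1}+\varepsilon_k/\eta .$$
Iterate from $D_1=\varepsilon_1$, and apply Lemmas 1 and 2. ■

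The next result shows that the order of the exponent cannot be improved when $1\le v\le\tau$.

**Theorem 2** *For every $a\in(0,1)$ there are positive constants $\eta,\delta,c,\tau_0$ with the following property. Let $\alpha_2,\dots,\alpha_m\in[a,1)$ be any weights with $\tau\ge\tau_0$, and let $v$ be an integer with $1\le v\le\tau$. Then there are an ordered database of $m$ datasets over binary variables and two $\eta$-regular distributions $p^+,p^-$ such that:*

*(i) The order has at most $v$ violations. It is obtained from a RIP order by at most $v$ swaps of consecutive datasets. In that RIP order, the IEP returns $p^+$ and $p^-$ themselves.*

*(ii) The two distributions have the same table on every dataset but one. On that dataset, the relative entropy of the first table with respect to the second is at most $e^{-c\sqrt{v\tau}}$.*

*(iii) There are an event $A$ and a variable $\xi$ that is a fair coin given $A$ under both distributions, such that the final reports $q^+,q^-$ satisfy*
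$$q^+(A)=q^-(A)\ge3\delta,\qquad q^+(\xi=1\mid A)\ge0.99,\qquad q^-(\xi=1\mid A)\le0.01 .$$

**Proof.** All constants below depend only on $a$. Let $y=(z,\xi)$ be as in Lemma 4, with $z$ coded by two bits. Put $\rho=a^2/32$, and fix $\gamma<\frac14$ so small that
$$\gamma\log K<\rho,\qquad 10\,C_1\gamma\le\rho .$$
Choose $\delta>0$ such that every distribution of level at most $4\rho$ gives each segment probability at least $3\delta$.

For $j\in\{1,2\}$ and $\lambda\ge\rho$, let $r^{j,\lambda}$ be a distribution over $z$ of level $\lambda$ with mass $\gamma$ on $j$ and mass $\gamma/K$ on $3-j$. It exists by continuity: splitting the remaining mass evenly between segments 3 and 4 gives a level of at most $\gamma\log K$, and the level tends to infinity as the split becomes lopsided.

*Step 1: The layout.* The integers $v'\le v$, $J$ and $N$, and a number $\theta\in(0,\frac14]$, are fixed in Step 6.

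The database opens with $N$ datasets, each consisting of $y$ and a fresh signal about $y$. After these rounds the report is correct. Next come at most $v'$ *blocks*, each consisting of a swap (Step 2) and at most $J$ cycles (Step 4). The construction stops as soon as $\ell=\max\{\ell_1,\ell_2\}$ reaches 5 or more. Any remaining dataset consists of a private coin alone.

The function $h$ of a signal has no effect on the report's marginal over $y$ until that signal is activated. I can therefore choose these functions as the construction proceeds, following the report under $p^+$. Unused signals get $h=0$.

*Step 2: The swap.* At the start of a block, the marginal $r$ will satisfy $\Lambda(r)\le4\rho$ and $0\le\ell_1,\ell_2<5$. Take an unused opening signal with $h=0$ as $b$, and introduce the two datasets of Example 3.2 in the violating order. The larger one contains $T_0$ new signals.

Under (4), $b=b'$ with probability $\frac34-\frac\alpha4$. Consider the relative entropy of $\pi_z\otimes\beta$ with respect to the reported marginal over $(z,b,b')$. By Pinsker's inequality it is at least $a^2/8=4\rho$. By convexity it is at most $\Lambda(r)+\log2<1$.

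Apply Lemma 3 to $(z,b,b')$, with the range $[3\rho,1]$ and the target $r^{1,3\rho}\otimes\beta$. Relative entropy drops by at least $\rho$, so a constant number $T_0$ of updates suffices. Carry them out by activating the $T_0$ new signals. The level is now $3\rho$.

Under (4), for $z\in\{1,2\}$, the mean of $\xi$ given $(z,b,b')$ is
$$\tanh(\ell_z/2)\cdot\frac{\alpha r_z(z)/4}{\alpha r_z(z)/4+(1-\alpha)\pi_z(z)\beta(b,b')}.$$
The fraction lies in $[3a\delta/4,1]$. The activations preserve this conditional mean, because their functions do not depend on $\xi$. Average over $(b,b')$, and recall that $\ell_z<5$. It follows that each new bias lies in $[\kappa\ell_z,\ell_z]$, for a constant $\kappa>0$.

*Step 3: The difference between $p^+$ and $p^-$.* In the first block only, modify the last of the $T_0$ signals. Under $p^\pm$, replace its function $h$ by
$$h\pm\theta\,\xi\,\mathbf 1\{z=1\}.$$
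Until this signal is activated, $\xi$ is a fair coin independent of $(z,b,b')$, both in truth and in the report. The modification therefore leaves $\mu=0$ and $\nu$ unchanged, and by (3) it does not affect the resulting marginal over $(z,b,b')$.

The mean of $\xi$ given $(z=1,b,b')$ becomes $\pm s\nu\theta/(1+s\nu h)$. Lemma 3 gives $\sqrt{\rho/(2T_0)}\le s\nu\le\frac12$. Decreasing $\kappa$ if necessary, we obtain $\kappa\theta\le\ell_1<5$ and $\ell_2=0$ under $p^+$.

This is the only difference between the two distributions. The signal has the same true mean under both, so the datasets that activate it have the same tables. Only the table of the first violating dataset differs. The signal's conditional probabilities lie in $[\frac18,\frac78]$ and differ by at most $\theta$. Hence the relative entropy between the two tables is at most $\frac{64}7\theta^2\le10\theta^2$.

*Step 4: The cycles.* Let $\lambda$ be the current level, and choose $j$ with $\ell_j=\ell$. A cycle has two parts, both carried out by activating unused opening signals.

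First, move the marginal over $z$ to $r^{j,\lambda-\rho/J}$. By Lemma 3, applied to $z$ with the range $[\rho,4\rho]$, this takes $\lceil CJ/\rho\rceil$ activations. Their functions depend only on $z$, so the biases do not change. Second, apply Lemma 4. This doubles $\ell$ and keeps both biases nonnegative.

We must check that the level stays in $[\rho,4\rho]$ at the beginning and end of each part. It starts at $3\rho$. The first parts of a block's cycles lower it by at most $\rho$ in total. The values of $\ell$ at which Lemma 4 is applied are below 5 and double each time, so they sum to less than 10. The second parts thus change the level by at most $10C_1\gamma\le\rho$ in total. By induction over cycles, the level stays in range, and the conditions for the next block hold.

*Step 5: The report under $p^-$.* At the end of Step 3, the two reported marginals over $y$ are mirror images under $\xi\mapsto-\xi$. Every later operation commutes with this reflection. For (4), the reason is that $\pi$ is symmetric. For the updates, each $h$ is even or odd in $\xi$, and (3) is unchanged when $h$ is replaced by $-h$. The final marginals over $y$ are therefore mirror images too.

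Suppose the construction stops with $\ell_j\ge5$, and let $A=\{z=j\}$. The level is at most $4\rho$, and $e^5/(1+e^5)>0.99$. This gives (iii).

*Step 6: Counting rounds.* There is an integer constant $M$ such that the number of activations in a block, plus one for the swap, is at most $MJ^2$. Choose an integer $J_0\ge10$ with $\kappa2^{J_0/2}\ge1$, and put $\tau_1=3MJ_0^2$. For $\tau\ge\tau_1$, set
$$v'=\min\{v,\lfloor\tau/\tau_1\rfloor\},\qquad J=\left\lfloor\sqrt{\frac{\tau}{3Mv'}}\right\rfloor,\qquad N=v'MJ^2,\qquad\theta=5\cdot2^{-v'J/2}.$$
Then $J\ge J_0$ and $\theta\le\frac14$. After $v'$ complete blocks we would have $\ell\ge\theta(\kappa2^J)^{v'}\ge5$. So the construction does stop with $\ell\ge5$, and $N$ opening signals suffice.

To see that it fits into $m$ rounds, provisionally extend the weights by $\alpha_k=\frac12$ for $k>m$. The weights $s_k$ of the opening rounds sum to less than $N$, and those of each swap or activation sum to less than 2. The total is below $3N\le\tau$, so no round beyond $m$ is used.

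Since $v\le\tau$, we have $v'\ge v/(2\tau_1)$. Thus $v'J\ge c'\sqrt{v\tau}$ for a constant $c'>0$. The bound in Step 3 is $250\cdot2^{-v'J}$, which gives (ii) for suitable $c$ and $\tau_0\ge\tau_1$. Every cell of every table has probability at least $\eta=\frac\gamma4\,8^{-T_0-1}$.

Finally, each block contains one violation, and undoing the swaps gives a RIP order. In that order, each dataset's new variables are generated from its overlap with independent noise. Hence $\bar p=p^\pm$, which proves (i). ■

### 4.2 How Large Must the Datasets Be?

Suppose the analyst observes $\sigma$ independent rows of each dataset. Fix the weights, $\eta$ and $\delta$. Say that an estimator *tracks the model* on a database if, for every $\eta$-regular $p$, it is within total variation distance $\delta$ of $q^m$ with probability at least $\frac23$. Let $\sigma^*(v)$ be the least $\sigma$ for which such an estimator exists on every RIP\* database with $m$ datasets and at most $v$ violations.

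**Corollary 1** *Fix $a\in(0,\frac12]$, and fix $\eta,\delta>0$ small enough given $a$. Suppose all weights lie in $[a,1-a]$. Then $\sigma^*(0)=O(m)$. For large $m$ and every $1\le v\le m$,*
$$e^{c\sqrt{vm}}\le\sigma^*(v)\le e^{C\sqrt{vm}},$$
*where $c,C>0$ depend only on $a$, $\eta$ and $\delta$. The upper bounds are achieved by running the IEP on estimated tables. The lower bound holds even if all tables but one are known exactly.*

**Proof.** Estimate each table by adding one to every cell count and normalizing. If $Z$ is binomial with parameters $\sigma$ and $u$, then $E[1/(Z+1)]\le1/((\sigma+1)u)$. For a table with $R\le1/\eta$ cells, it follows that
$$E\,D(p^{S_k}\|\hat p_k)\le E\sum_{x}\frac{p^{S_k}(x)^2}{\hat p_k(x)}-1\le\frac{\sigma+R}{\sigma+1}-1\le\frac1{\eta\sigma}.$$
By Theorem 1 and the inequalities of Pinsker and Markov, $\hat q^m$ tracks the model whenever
$$\sigma\ge\frac{2m}{\eta^2\delta^2}\,e^{C(v+\sqrt{v\tau})}.\tag{6}$$
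Since $\tau\le m$, this proves the upper bounds.

For large $m$ we have $\lfloor\tau\rfloor\ge am/2$. Apply Theorem 2 with $\min\{v,\lfloor\tau\rfloor\}\ge av/2$ in place of $v$. By (iii), $q^+$ and $q^-$ are more than $2\delta$ apart. An estimator that tracks the model therefore distinguishes $p^+$ from $p^-$ with error probability at most $\frac13$ under each. The two sample distributions must then be at total variation distance at least $\frac13$, so their relative entropy is at least $\frac29$. By (ii), it is at most $\sigma e^{-\Omega(\sqrt{vm})}$, and knowledge of the common tables adds nothing. ■

The lower bound covers randomized estimators. In particular, it covers the literal spreadsheet procedure, in which missing cells are filled by random draws.

*Comment: The role of the weights*

Theorem 2 and the bound (6) also apply when the weights reflect dataset sizes. If all datasets are equally large, then $\alpha_k=1-1/k$ and $\tau\approx\log m$. The worst-case magnification due to one violation is then $\exp(\Theta(\sqrt{\log m}))$, which is mild.

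Severe instability from one violation thus requires that new data keep receiving substantial weight. For instance, let the first $m/2$ datasets have $\sigma$ rows each, and let every later one double the spreadsheet. Then $\tau\approx m/4$. The exceptional dataset of Theorem 2 arrives in round $N+2\le\tau/3+2$, so it belongs to the first group. The model's prediction then requires $\sigma\ge e^{\Omega(\sqrt m)}$, although that dataset supplies an exponentially small share of the final rows.

## 5 Relation to Maximal Entropy

Under RIP\*, the maximal-entropy extension of the tables is the IEP's output in a RIP order (Spiegler (2017, Proposition 3), following Hájek et al. (1992)). An analyst who keeps the raw tables can reorder them, and for fixed $\eta$ and $\delta$ he estimates this extension from $O(m)$ rows per dataset. In the databases of Theorem 2, the extension is the true distribution. The instability there is entirely a cost of processing the datasets as they arrive.

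For an arbitrary database, $G\le m\log(1/\eta)$. Theorem 1 then implies that $e^{O(m)}$ rows always suffice to track the model. With weights bounded away from zero and one, Corollary 1 shows that this order of growth is already attained within RIP\*. In this worst-case sense, a badly ordered database is as demanding as one that has no good order.

## 6 Related Literature

The closest work is Spiegler (2017), from which I take the procedure, the role of RIP and the observation that exchanging two datasets can distort a correlation. That paper does not analyze sampling error. The statistical literature has long stressed that treating imputed values as observed understates variance (Rubin (1987), Rao and Shao (1992)). My concern is how errors compound across many mergers.

The correction that (1) applies to the overlap is a damped step of iterative proportional fitting (Deming and Stephan (1940)), or equivalently of Jeffrey's rule. Diaconis and Zabell (1982) study the order dependence of that rule, and Jacobs (2021) its reduction of relative entropy. Inequality (5) is a damped version of the telescoping argument in Csiszár (1975).

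The closest stability result that I know is due to Deligiannidis, De Bortoli and Doucet (2024). For two marginals on compact spaces and a Lipschitz cost, they show that the iterates of proportional fitting are Lipschitz in the marginals, uniformly in the number of iterations. Theorem 2 shows that no such uniform bound holds for the IEP on a growing database, even when tables have bounded size and the order is one swap away from RIP.

Several tools are borrowed. Lemma 3 adapts to relative entropy the idea that many slowly turning projections can move a vector at little cost. This idea is familiar from quantum measurement (Aharonov and Vardi (1980)) and from products of projections in Hilbert space (Kopecká and Paszkiewicz (2017)). The description of junction trees as maximum-weight spanning trees goes back to Bernstein and Goodman (1981). The passage from two close distributions to a sample-size bound is Le Cam's method (see Tsybakov (2009)).

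## 7 Conclusion

The running intersection property gives the data monkey's report a causal representation. For regular distributions, it also makes the infinite-sample model a good guide to what he does with moderate samples. The second role can be lost through a single swap, and the results above determine the worst-case loss up to a constant in the exponent.

These results concern growth rates. The constants in the construction are very poor, and I make no claim about typical databases. Two cases remain open: the sharp rate when $v$ is much larger than $\tau$, and the sharp dependence on $v$ for databases that violate RIP\*.

## References

[1] Aharonov, Y. and M. Vardi (1980), "Meaning of an Individual 'Feynman Path'," *Physical Review D* 21, 2235-2240.

[2] Bernstein, P. and N. Goodman (1981), "Power of Natural Semijoins," *SIAM Journal on Computing* 10, 751-771.

[3] Csiszár, I. (1975), "I-Divergence Geometry of Probability Distributions and Minimization Problems," *Annals of Probability* 3, 146-158.

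[4] Deligiannidis, G., V. De Bortoli and A. Doucet (2024), "Quantitative Uniform Stability of the Iterative Proportional Fitting Procedure," *Annals of Applied Probability* 34; arXiv:2108.08129.

[5] Deming, W. E. and F. Stephan (1940), "On a Least Squares Adjustment of a Sampled Frequency Table When the Expected Marginal Totals are Known," *Annals of Mathematical Statistics* 11, 427-444.

[6] Diaconis, P. and S. Zabell (1982), "Updating Subjective Probability," *Journal of the American Statistical Association* 77, 822-830.

[7] Hájek, P., T. Havránek and R. Jiroušek (1992), *Uncertain Information Processing in Expert Systems*, CRC Press.

[8] Jacobs, B. (2021), "Learning from What's Right and Learning from What's Wrong," *Electronic Proceedings in Theoretical Computer Science* 351, 116-133.

[9] Kopecká, E. and A. Paszkiewicz (2017), "Strange Products of Projections," *Israel Journal of Mathematics* 219, 271-286.

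[10] Rao, J. N. K. and J. Shao (1992), "Jackknife Variance Estimation with Survey Data under Hot Deck Imputation," *Biometrika* 79, 811-822.

[11] Rubin, D. (1987), *Multiple Imputation for Nonresponse in Surveys*, Wiley.

[12] Spiegler, R. (2017), "'Data Monkeys': A Procedural Model of Extrapolation from Partial Statistics," *Review of Economic Studies* 84, 1818-1841. Numbered items refer to the manuscript of January 12, 2017.

[13] Tsybakov, A. (2009), *Introduction to Nonparametric Estimation*, Springer.

## Appendix I: Proof of Lemma 3

Let $\Omega$ be the set of unit vectors whose coordinates sum to zero. Since there are at least three coordinates, $\Omega$ is a sphere of dimension at least one.

For $\omega\in\Omega$, the function $t\mapsto L(\pi+t\omega)$ is strictly convex. Its value and derivative vanish at $t=0$, and it tends to infinity at the boundary of the simplex. For each $\lambda>0$ there is thus a unique point $F(\omega,\lambda)$ on the ray $t>0$ at which $L=\lambda$. By the implicit function theorem, $F$ is smooth. On the compact set $\Omega\times[\rho_1,\rho_2]$, its derivative is bounded and its coordinates are bounded away from zero.

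Write $r=F(\omega,\lambda)$ and $r'=F(\omega',\lambda')$. In $T$ equal steps, move from $\omega$ to $\omega'$ along a shortest arc, and simultaneously from $\lambda$ to $\lambda'$ linearly. This gives distributions $r=r_0,r_1,\dots,r_T=r'$. The functions $u_i=r_i/r_{i-1}-1$ satisfy $|u_i|\le C'/T$, where $C'$ depends only on $\pi$, $\rho_1$ and $\rho_2$. Moreover, $E_{r_{i-1}}u_i=0$, and
$$\bar u_i:=E_\pi u_i\ \ge\ E_\pi\log\frac{r_i}{r_{i-1}}=\frac{\lambda-\lambda'}T\ \ge\ \frac C{T^2}.$$

If the $i$-th update has weight $s$, choose $h=u_i/\sqrt{s\bar u_i}$. Then $\mu=0$ and $s\nu=\sqrt{s\bar u_i}$, which is at least $\sqrt{(\lambda-\lambda')/(2T)}$. The multiplier in (3) is $1+s\nu h=1+u_i$, so the update takes $r_{i-1}$ to $r_i$. Finally, $|h|\le C'\sqrt{2/C}$, which equals $\frac12$ for $C=8C'^2$. ■

## Appendix II: Proof of Lemma 4

Let $w(j)=\frac14$, $w(j')=-1$ and $w(3)=w(4)=0$. Use functions $h=\varepsilon\,w(z)\,\xi$ with $\varepsilon\in[0,\frac12]$. Then $\nu=0$, and the multiplier in (3) is proportional to
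$$1-d\,w(z)\,\xi,\qquad\text{where } d=\frac{\varepsilon s\mu}{1-(1-s)\mu^2}.\tag{7}$$

Suppose $\mu\ge0$. Since $\mu\le\frac12$ and $s\ge\frac12$, we have $\varepsilon\mu/2\le d<\frac12$. The update raises $\ell_{j'}$ by
$$\zeta=\log\frac{1+d}{1-d}\ge2d .$$
It lowers $\ell_j$ by $\log\frac{1+d/4}{1-d/4}$, which is at most $\zeta/4$ by convexity. Each factor in (7) lies in $[e^{-\zeta},e^{\zeta}]$.

Consider any stage at which all previous updates had $\mu\ge0$ and $\ell_{j'}\le2\ell$. The increments $\zeta$ so far sum to at most $2\ell<10$. Hence $\ell_j\ge\ell/2$, and in each cell the product of the factors (7) lies in $[e^{-2\ell},e^{2\ell}]$. The current marginal $\tilde r$ therefore satisfies
$$\tilde r_z(j)\ge e^{-20}\gamma,\qquad \frac{\tilde r_z(j')}{\tilde r_z(j)}\le\frac{e^{20}}K=\frac1{32}.$$
Using $\tanh\ell\le4\tanh(\ell/4)$, the next update has
$$\mu=\varepsilon\left[\frac{\tilde r_z(j)}4\tanh\frac{\ell_j}2-\tilde r_z(j')\tanh\frac{\ell_{j'}}2\right]\ \ge\ \frac{\varepsilon\,\tilde r_z(j)}8\tanh\frac\ell4\ \ge\ c_1\varepsilon\gamma\ell,$$
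where $c_1>0$ is an absolute constant. In particular, $\mu\ge0$ again.

With $\varepsilon=\frac12$, each update raises $\ell_{j'}$ by at least $c_1\gamma\ell/4$. Use this value until the next update would reach or exceed $2\ell$. In that update, choose $\varepsilon$ so that $\ell_{j'}=2\ell$ exactly. This is possible because the increment is continuous in $\varepsilon$ and vanishes at $\varepsilon=0$. At most $\lceil8/(c_1\gamma)\rceil$ updates are used.

It remains to bound the change in level. The final marginal over $z$ has the form $r_z(i)M_i/Z$, where $M_3=M_4=1$, $M_1,M_2\in[e^{-2\ell},e^{2\ell}]$, and $Z$ is the normalizing constant. Segments 1 and 2 have initial mass at most $2\gamma$, so $|Z-1|\le2\gamma(e^{2\ell}-1)$ and $Z\ge\frac12$. The level changes by
$$\log Z-\gamma\log M_1-\gamma\log M_2 .$$
Its absolute value is at most $4\gamma(e^{2\ell}-1)+4\gamma\ell$. Because $\ell<5$, this is at most an absolute constant times $\gamma\ell$. ■
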